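# Short Pseudo Orthogonal Bases Decide Which Noise Levels Allow the Optimal Generalization Capability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the trigonometric polynomial space of order $N$, training examples give the optimal generalization capability exactly when their scaled sampling functions form a pseudo orthogonal basis. With equal noise levels and at least $2N+1$ examples, this can always be arranged. We ask which unequal noise levels allow it, and give a necessary and sufficient condition for every $N$ and every cyclic order of the sensors. An optimal arrangement exists unless the cumulative precisions are blocked by those of a pseudo orthogonal basis with at most $4N$ elements. Consequently, failure is always due to at most $2N$ sensors, and success never needs more than $4N+1$ distinct sample points. For $N=1$, the condition reduces to inequalities in closed form. The theory also covers the case where some examples have already been gathered, and determines within $4N$ how many more are needed for exact optimality.

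**Keywords:** pseudo orthogonal basis (POB), active learning, unequal noise, trigonometric polynomial space, quadrature with prescribed weights, theorem of the alternative.

## 1. INTRODUCTION

A *pseudo orthogonal basis* (POB) is a tight frame with frame bound 1. This paper determines which norms the elements of a POB can have when they must be multiples of trigonometric sampling functions.

Sugiyama and Ogawa [1] characterized optimal sample points by POBs under equal noise. They gave two constructions, one with equally spaced points and one with equal numbers of repetitions. For arbitrary vectors, the possible norms are described by the *fundamental inequality* of Casazza et al. [2], and completion of a given family to a tight frame was studied by Massey and Ruiz [3]. For sampling functions, the problem becomes one of quadrature on the circle. Hong [4] studied formulas with equal weights, and Kane [5] gave a sufficient condition for their existence in terms of total variation. Ehler et al. [6] proved existence on manifolds for prescribed weights that are sufficiently small. Jatoi and Zhuang [7] extended designs to designs of higher degree with the optimal order of growth. These existence theorems do not identify the set of possible weights.

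Our question is "given sensors of known precisions, can they be placed so that the generalization error reaches its lower bound?" The same question arises when identical sensors are used with unequal numbers of repetitions. The fundamental inequality turns out to be insufficient, and the answer depends on the order of the sensors. We answer the question by a theorem of the alternative, Theorem 3.5.

Three earlier ideas enter the argument. Comparing cumulative weights with those of a short quadrature formula goes back to Bernstein (see Ref. 8). Studying weighted power sums of ordered points through their coincidences follows Arnold [9], Givental [10], and Kostov [11], and Theorem 3.6 is a periodic counterpart of their contractibility theorem. The use of total variation in Theorem 4.4 parallels Ref. 5.

## 2. FORMULATION OF LEARNING WITH UNEQUAL NOISE

This section defines optimal arrangements and rewrites them as quadrature formulas.

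### 2.1. Generalization Error

Let $N\ge1$, and let $H$ be spanned by $\{e^{inx}\}_{n=-N}^N$. We write $\operatorname{av}(q)$ for the mean of $q$ over a period, and put $\langle f,g\rangle=\operatorname{av}(f\bar g)$. The *sampling function* at $y$ is $\psi_y(x)=\sum_{n=-N}^N e^{in(x-y)}$. It satisfies $\langle f,\psi_y\rangle=f(y)$ and $\|\psi_y\|^2=2N+1$.

There are $M\ge2$ sensors. When placed at $x_m$, the $m$-th sensor returns the value of the target $f\in H$ plus zero-mean noise of variance $1/p_m$. We call $p_m>0$ its *precision*. We also allow $M_0\ge0$ *earlier examples*, gathered at fixed points $x_i^0$ with precisions $p_i^0$. All noises are uncorrelated. Put $P=\sum_m p_m$ and $P_0=\sum_i p_i^0$, and define

$$Tf=\sum_m p_mf(x_m)\psi_{x_m},\qquad T_0f=\sum_i p_i^0f(x_i^0)\psi_{x_i^0}.$$

When $T_0+T$ is invertible, projection learning [1] gives the best linear unbiased estimate $f_0$. Its generalization error is

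$$J_G=E\|f_0-f\|^2=\operatorname{tr}\big((T_0+T)^{-1}\big).\tag{1}$$

Since $\operatorname{tr}(T_0+T)=(2N+1)(P_0+P)$, the inequality of arithmetic and harmonic means gives the weighted form of the main result of Ref. 1.

**Proposition 2.1.** *(Ref. 1) We have $J_G\ge(2N+1)/(P_0+P)$, with equality if and only if*

$$T_0+T=(P_0+P)I.\tag{2}$$

Equation (2) says that the sampling functions form a POB when each is multiplied by the square root of its share of the total precision. We then call $\{x_m\}_{m=1}^M$ an *optimal arrangement*. Its distinct points modulo $2\pi$ are its *sites*. It is *in the given order* if its points have representatives with $x_1\le\cdots\le x_M\le x_1+2\pi$.

### 2.2. Optimal Arrangements as Quadrature Formulas

Put $t=2N$ and $w_m=p_m/P$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $t$. By the Fejér–Riesz theorem, its nonnegative elements are the functions $|h|^2$ with $h\in H$, and these span $\mathcal T$. Hence eq.(2) is equivalent to

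$$\sum_{m=1}^M w_mq(x_m)=\ell(q)\quad\text{for all }q\in\mathcal T,\tag{3}$$

where

$$\ell(q)=\frac1P\Big((P_0+P)\operatorname{av}(q)-\sum_i p_i^0q(x_i^0)\Big).$$

Let $\lambda$ be the largest eigenvalue of $T_0$. Then $\ell(1)=1$, and every nonnegative $q\in\mathcal T$ satisfies

$$\ell(q)\ge\kappa\operatorname{av}(q),\qquad \kappa=\frac{P_0+P-\lambda}{P},\tag{4}$$

with equality for some nonzero $q\ge0$.

If $\kappa<0$, no optimal arrangement exists. If $\kappa=0$, the sensors must lie among the at most $t$ zeros of that $q$, and eq.(3) fixes the total weight at each zero. Only the grouping of the sensors is then at issue. From now on we assume $\kappa>0$. Every solution of eq.(3) then has at least $t+1$ sites, since otherwise a nonzero $q\ge0$ would vanish at all of them.

Without earlier examples, $\ell=\operatorname{av}$ and $\kappa=1$. Taking $q=\psi_y^2$ in eq.(3) shows in this case that the total weight $v$ at any site $y$ obeys the fundamental inequality

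$$v\le\frac1{t+1}.\tag{5}$$

## 3. FEASIBLE SETS AND BLOCKING SETS

In this section, the weights are recorded through their partial sums. The results hold for every integer $t\ge1$ and every linear functional $\ell$ on $\mathcal T$ that satisfies $\ell(1)=1$ and is positive on nonzero nonnegative elements. Appendix A contains the proofs.

Let $W$ be a finite nonempty subset of $\mathbf R/\mathbf Z$, represented by $s_0<s_1<\cdots<s_M=s_0+1$. Its *arcs* are the closed intervals $[s_{m-1},s_m]$, and their lengths are denoted by $w_m$.

**Definition 3.1.** *(Feasible set) A placement of $W$ is a sequence $x_1\le\cdots\le x_M\le x_1+2\pi$ satisfying eq.(3) and*

$$\sum_{m=1}^M w_mx_m=\pi(2s_0+1).\tag{6}$$

*The set $W$ is called feasible if it has a placement.*

We identify a placement with the nondecreasing step function $X$ that equals $x_m$ on $(s_{m-1},s_m)$ and satisfies $X(s+1)=X(s)+2\pi$. Equation (6) says that $X(s)-2\pi s$ has mean zero. The definition is therefore independent of which point of $W$ is called $s_0$. A placement of $W$ is also a placement of every finite superset of $W$.

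For an ordered solution of eq.(3), eq.(6) merely determines $s_0$. Thus an optimal arrangement in the given order exists if and only if some translate of

$$W_p=\{w_1,\ w_1+w_2,\ \ldots,\ w_1+\cdots+w_M\}\subset\mathbf R/\mathbf Z\tag{7}$$

is feasible. When $\ell=\operatorname{av}$, a common rotation of the sample points shows that feasibility is invariant under translation.

**Definition 3.2.** *(Blocking set) A feasible set $Z$ blocks $W$ if at most $t$ arcs of $Z$ meet $W$.*

Our first lemma uses the usual sign-counting argument for Chebyshev systems.

**Lemma 3.3.** *If $x$ and $y$ are distinct placements of the same set, then the cyclic sequence $\{x_m-y_m\}_{m=1}^M$, with zeros deleted, changes sign at least $2t+2$ times.*

A site of a placement is called *shared* if at least two arcs are assigned to it.

**Lemma 3.4.** *Suppose that a placement of $W$ has more than $2t$ sites or more than $t$ shared sites. Then $W$ remains feasible under all sufficiently small movements of its points.*

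These lemmas lead to the main theorem.

**Theorem 3.5.** *For every finite nonempty $W\subset\mathbf R/\mathbf Z$, exactly one of the following holds.*

1. *$W$ is feasible.*
2. *$W$ is blocked by a feasible set $Z$.*

*In the second case, $Z$ can be chosen with $|Z|\le2t$ and with a placement that has no shared site.*

For $t=1$ and $\ell=\operatorname{av}$, eq.(3) asks for a closed polygon with sides $w_m$ (see Ref. 12). The feasible sets with two points are the antipodal pairs, so Theorem 3.5 becomes the polygon inequality $\max_m w_m\le1/2$.

The next theorem describes how many placements there are.

**Theorem 3.6.** *Let $|W|=M$. If $M\le2t+1$, then $W$ has at most one placement. If $M\ge2t+2$, then its placements with $M$ sites form either the empty set or a manifold diffeomorphic to $\mathbf R^{M-2t-1}$. Every feasible set contains a feasible subset with at most $2t+1$ points.*

For $\ell=\operatorname{av}$, all candidates for $Z$ can be written down by the classical description of positive quadrature formulas.

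**Proposition 3.7.** *(Ref. 13,14) Let $\ell=\operatorname{av}$. Distinct sites $y_1,\ldots,y_n$ with positive weights $v_1,\ldots,v_n$ satisfy eq.(3) if and only if $n\ge t+1$ and, after a common rotation, the points $\zeta_j=e^{iy_j}$ satisfy*

$$\zeta_j^{\,t+1}\prod_{k=1}^{n-t-1}\frac{\zeta_j-a_k}{1-\overline{a_k}\zeta_j}=1,\qquad \frac1{v_j}=t+1+\sum_{k=1}^{n-t-1}\frac{1-|a_k|^2}{|\zeta_j-a_k|^2}\tag{8}$$

*for some $a_k$ in the open unit disc.*

In this case, a blocking set is specified by a translation and at most $t-1$ points of the disc, however large $W$ is.

## 4. ACTIVE LEARNING WITH PRESCRIBED NOISE LEVELS

We now return to $t=2N$ and answer the question of Section 1.

**Theorem 4.1.** *Assume that there are no earlier examples. An optimal arrangement in the given order exists if and only if $W_p$ is not blocked by any set whose consecutive arc lengths are the weights in eq.(8), taken in the cyclic order of their sites, with $n\le4N$. Moreover, the following hold.*

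1. *If such an arrangement exists, then one exists with at most $4N+1$ sites.*
2. *If none exists, then there are at most $2N$ sensors such that none exists even when every other sensor is replaced by any finite string of sensors with the same total precision.*

*Neither $4N+1$ nor $2N$ can be lowered, for any $N$.*

With earlier examples, the criterion given by Theorem 3.5 is that some translate of $W_p$ is not blocked for the functional $\ell$. Assertion 1 remains valid.

For $N=1$, the blocking sets can be eliminated from the criterion. Put $g(u)=\sqrt{u(1-3u)}$ for $0\le u\le1/3$.

**Theorem 4.2.** *Let $N=1$, and assume that there are no earlier examples. An optimal arrangement in the given order exists if and only if both of the following hold.*

1. *$w_m\le1/3$ for all $m$.*
2. *For every $i<j$ such that $u=\sum_{i<m<j}w_m$ and $v=1-w_i-w_j-u$ are both less than $1/3$,*

$$g(w_i)+g(w_j)\ge g(u)+g(v).\tag{9}$$

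For general $N$, blocking sets can be excluded with the help of the following estimate.

**Lemma 4.3.** *Every real $h\in H$ satisfies $\frac12\int_{-\pi}^{\pi}|(h^2)'(x)|\,dx\le4N\|h\|^2$.*

Let $p_{(1)}\ge p_{(2)}$ be the two largest precisions among the $M$ sensors.

**Theorem 4.4.** *For arbitrary earlier examples, an optimal arrangement exists in every cyclic order if*

$$P_0+P\ \ge\ \lambda+(2N+1)p_{(1)}+(2N-1)p_{(2)}.\tag{10}$$

*This is the weakest sufficient condition of its form. Namely, let $\alpha,\beta\ge0$, and suppose that, without earlier examples, $P\ge\alpha p_{(1)}+\beta p_{(2)}$ always guarantees an optimal arrangement in some order. Then $\alpha\ge2N+1$ and $\alpha+\beta\ge4N$.*

Theorem 4.4 also tells how much active learning is needed to repair passively gathered data.

**Theorem 4.5.** *Let all precisions be 1, and let $M_0\ge1$ earlier examples be given. They can be completed to satisfy eq.(2) with any total number of examples that is at least $\lambda+4N$. The least possible total $M^*$ satisfies*

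$$\lceil\lambda\rceil\le M^*\le\lceil\lambda\rceil+4N.\tag{11}$$

*For every $N$, there are data with $M^*=\lceil\lambda\rceil$ and data with $M^*\ge\lceil\lambda\rceil+4N-1$.*

For comparison, Kane's theorem [5] with the classical $L^1$ Bernstein inequality gives a bound of this kind with $2\pi N$ in place of $4N$.

## 5. EXAMPLES

This section illustrates the results by exact calculations. An integer precision $k$ may be read as $k$ repetitions of a measurement with unit noise variance. The first three examples have $N=1$ and no earlier data.

**(A) The order matters.** The precisions $(2,2,1,1,1)$ have the optimal arrangement $(-\theta,\theta,\phi,\pi,2\pi-\phi)$, where $0<\theta<\phi<\pi$ and

$$\cos\theta=\frac{1+\sqrt7}{6},\qquad \cos\phi=\frac{1-2\sqrt7}{6}.$$

In the order $(2,1,2,1,1)$, eq.(9) for the two larger precisions reads $2\sqrt2\ge2+\sqrt2$. This is false, so no optimal arrangement has that order.

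**(B) The fundamental inequality is insufficient.** The precisions $(5,4,4,4)$ satisfy eq.(5) strictly. Equation (9) reads $\sqrt{10}+\sqrt{20}\ge2\sqrt{20}$ for a suitable pair in every order. Hence no optimal arrangement exists.

**(C) Choosing the order is hard.** If $w_1=1/3$, then equality in eq.(5) forces all other sensors onto the two zeros of $\psi_{x_1}$. An optimal arrangement exists exactly when these sensors split into two groups of equal precision. Thus the problem with free order contains the NP-complete partition problem.

**(D) Repair of passive data.** Let $N=3$, and suppose that 200 examples of unit precision have $\lambda=260$. Completing each point to a regular heptagon uses 1200 new examples. By Theorem 4.5, the least number of new examples lies between 60 and 72.

## 6. CONCLUSION

We characterized the noise levels for which trigonometric sampling functions in a given cyclic order can form a POB. The only obstructions are quadrature formulas with at most $4N$ nodes. The characterization yields closed-form inequalities for $N=1$, the weakest sufficient condition linear in the two largest precisions, and a completion bound that is sharp to within one example. We have not determined whether the upper bound in eq.(11) is attained, nor the least generalization error for blocked sensors.

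## APPENDIX A. PROOFS

Placements are extended by $x_{m+M}=x_m+2\pi$. When two sets $Z$ and $W$ are compared, an arc of $Z$ is called *marked* if it meets $W$.

### A.1. Lemma 3.3

Put $d_m=x_m-y_m$. A primitive of $q\in\mathcal T$ is a multiple of $x$ plus an element of $\mathcal T$. Hence eqs.(3) and (6) give

$$\sum_{m=1}^M w_m\int_{y_m}^{x_m}q(x)\,dx=0\quad\text{for all }q\in\mathcal T.\tag{12}$$

Taking $q=1$ shows that $d$ has both signs. Suppose that it has $2r\le2t$ sign changes per period.

If $i<j$ and $d_id_j<0$, the monotonicity of $x$ and $y$ gives $\max(x_i,y_i)\le\min(x_j,y_j)$. For each sign change between consecutive nonzero terms $d_i$ and $d_j$, take the cut point $\max(x_i,y_i)$. The cut points form a strictly increasing sequence with $c_{k+2r}=c_k+2\pi$. For all $m$ in one block of equal signs, the intervals between $x_m$ and $y_m$ lie between the same two consecutive cut points.

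The function $q(x)=\pm\prod_{k=1}^{2r}\sin\frac{x-c_k}{2}$ belongs to $\mathcal T$ and changes sign exactly at the cut points. For one choice of its sign, every term of eq.(12) with $d_m\ne0$ is positive. This is a contradiction. □

### A.2. Lemma 3.4

We first show that a nonzero $q\in\mathcal T$ has at most $t$ zeros at which $q'\ge0$. Suppose that $a$ of these zeros are simple and $b$ are multiple. There are at least $a$ upward sign changes in a period, and hence at least $a$ downward ones. Each downward change occurs either at a further zero or at one of the $b$ zeros, whose multiplicity is then at least three. So $q$ has at least $2a+2b$ zeros counted with multiplicity, and $a+b\le t$.

Choose $s_0$ at a jump of the placement. Let $y_1<\cdots<y_n<y_1+2\pi$ be its sites, with total weights $v_i$. Put

$$\Gamma(x)=(x,\cos x,\sin x,\ldots,\cos tx,\sin tx).$$

Equations (3) and (6) take the form $\sum_mw_m\Gamma(x_m)-c(s_0)=0$, where $c$ is continuous.

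Move each unshared site to $y_i+\eta_i$. At each shared site, divide the arcs into two nonempty consecutive groups of weights $a_i$ and $b_i$. Move these groups to

$$y_i+\eta_i-b_i\sqrt{\sigma_i}\quad\text{and}\quad y_i+\eta_i+a_i\sqrt{\sigma_i},$$

respectively, where $\sigma_i\ge0$. For small $(\eta,\sigma)$, the order is preserved. The left-hand side of the equations becomes $F_W(\eta,\sigma)=\Lambda(\eta,\sigma)+o(|\eta|+|\sigma|)$, where

$$\Lambda(\eta,\sigma)=\sum_i v_i\eta_i\Gamma'(y_i)+\frac12\sum_{i\text{ shared}}a_ib_iv_i\sigma_i\Gamma''(y_i).$$

The map $\Lambda$ sends the cone $\{\sigma\ge0\}$ onto $\mathbf R^{2t+1}$. Otherwise its image would lie in a half-space $\{u:\xi\cdot u\ge0\}$ with $\xi\ne0$. The nonzero function $q=\xi\cdot\Gamma'\in\mathcal T$ would then vanish at all sites and satisfy $q'\ge0$ at all shared sites. Either hypothesis of the lemma excludes this.

Choose $r_k^\pm$ in the cone with $\Lambda r_k^\pm=\pm e_k$, where $\{e_k\}$ is the standard basis. Put $R(u)=\sum_k(u_k^+r_k^++u_k^-r_k^-)$, where $u_k^\pm=\max(\pm u_k,0)$. For a sufficiently small $\varepsilon>0$,

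$$|F_W(R(u))-u|\le\varepsilon/2\quad\text{for }|u|\le\varepsilon.$$

Let $W'$ be a small movement of $W$, and define $F_{W'}$ with the same positions but with the weights and the initial point of $W'$. If the movement is small enough, $u\mapsto u-F_{W'}(R(u))$ maps the ball $|u|\le\varepsilon$ continuously into itself. Brouwer's theorem gives a fixed point, which yields a placement of $W'$. □

### A.3. Theorem 3.5

Suppose first that $W$ has a placement $X$ and is blocked by $Z$, which has a placement $Y$. Both are placements of $W\cup Z$. Follow the values of $X-Y$ around $\mathbf R/\mathbf Z$. At each point of $W\cap Z$, perform the jump of $X$ first and record the intermediate value. Inserting values cannot reduce the number of sign changes.

Between two successive points of $Z$, up to and including any inserted value, the recorded values are nondecreasing. They are constant if the arc is unmarked, and the jumps of $Y$ never increase them. A step from a nonpositive value to a positive one therefore occurs at most once for each marked arc. Thus there are at most $2t$ sign changes, and Lemma 3.3 gives $X=Y$.

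Every jump of $Y$ then lies in $W\cap Z$, so it is the right endpoint of a marked arc. Hence $Y$ has at most $t$ sites, contrary to the positivity of $\ell$. The two cases are therefore exclusive.

Now suppose that $W$ is not feasible. By positivity and the separation theorem, $(\ell(\cos x),\ldots,\ell(\sin tx))$ lies in the convex hull of the curve $(\cos x,\ldots,\sin tx)$ in $\mathbf R^{2t}$. Carathéodory's theorem gives a feasible set with at most $2t+1\le4t$ points. Among all feasible sets with at most $4t$ points, minimize

$$\rho(Z)=\max_{z\in Z}\operatorname{dist}(z,W).$$

The minimum is attained. Indeed, the lists $z_0\le\cdots\le z_{4t}=z_0+1$ with $z_0\in[0,1]$, together with their ordered solutions of eqs.(3) and (6), form a compact set, and arcs of length zero can be discarded. The minimum $\rho$ is positive, because $W$ has no feasible subset.

Take a minimizer $Z$ and delete the points at which its placement does not jump. The result is still a minimizer, and it has no shared site.

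If $|Z|>2t$, Lemma 3.4 allows us to move every point at distance $\rho$ slightly toward $W$. This contradicts minimality, so $|Z|\le2t$.

If more than $t$ arcs of $Z$ are marked, insert into the interior of each marked arc a point at distance less than $\rho$ from $W$. The new set has at most $4t$ points, and the same step function is a placement with more than $t$ shared sites. Lemma 3.4 again allows us to lower $\rho$. Hence at most $t$ arcs are marked, and $Z$ blocks $W$. □

### A.4. Theorem 3.6

The first assertion follows from Lemma 3.3. Let $M\ge2t+2$, and let $\Sigma$ be the set of placements with $M$ sites. No nonzero $q\in\mathcal T$ vanishes at $M$ sites, so eqs.(3) and (6) have rank $2t+1$ on $\Sigma$. Thus $\Sigma$, if nonempty, is a manifold of dimension $M-2t-1$. Its tangent vectors at $x$ are the solutions of

$$\sum_m w_mq(x_m)\xi_m=0\quad\text{for all }q\in\mathcal T.\tag{13}$$

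Fix $y\in\Sigma$ and put $\delta=\min_m(y_{m+1}-y_m)>0$. Let $b$ be a smooth nonincreasing function on $(0,\infty)$ that tends to infinity at 0 and vanishes on $[\delta/2,\infty)$. The function

$$L(x)=\sum_{m=1}^M(x_m-y_m)^2+\sum_{m=1}^M b(x_{m+1}-x_m)$$

is proper on $\Sigma$ and has a nondegenerate minimum at $y$. We show that it has no other critical point.

Let $x\ne y$ and $d=x-y$. By Lemma 3.3, we can choose $2t+2$ maximal runs of consecutive indices on which $d$ has a fixed strict sign, with these signs alternating cyclically. Select the first index of each positive run and the last index of each negative run.

Equation (13) has a nonzero solution $\xi$ supported on the selected indices. Its entries there are nonzero and alternate in sign. To see this, test eq.(13) with the product of $\sin\frac{x-x_m}{2}$ over all selected indices except two consecutive ones. Orient $\xi$ so that $\xi_md_m<0$ at the selected indices.

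The first sum in $L$ has a negative derivative along $\xi$. A gap $x_{m+1}-x_m$ can decrease only if $\xi_m>0$ or $\xi_{m+1}<0$. In either case, the choice of indices gives $d_{m+1}>d_m$, so that gap exceeds $\delta$. The second sum therefore has a nonpositive derivative, and $x$ is not critical.

Every component of $\Sigma$ contains a minimum of $L$, so $\Sigma$ is connected. The Morse lemma and the gradient flow of $L$ (see Ref. 15, Sections 2 and 3) identify $\Sigma$ with $\mathbf R^{M-2t-1}$.

Finally, take a feasible subset of least cardinality $n$ in a given feasible set. All its placements have $n$ sites, so the corresponding $\Sigma$ is closed, bounded, and nonempty. Since $\mathbf R^{n-2t-1}$ is not compact for $n\ge2t+2$, we have $n\le2t+1$. □

### A.5. Theorem 4.1

The criterion follows from Theorem 3.5, Proposition 3.7, and translation invariance. Assertion 1 follows from Theorem 3.6.

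For assertion 2, let $Z$ block $W_p$. Its unmarked arcs form at most $t$ runs, each lying in the interior of one arc of $W_p$. Subdividing the other arcs of $W_p$ leaves these runs unmarked, so $Z$ still blocks.

For $2t+1$ equal precisions, the regular polygon is the only optimal arrangement by Theorem 3.6. Thus $4N+1$ cannot be lowered.

For the other number, let $Z=\{j/(2t)\}_{j=1}^{2t}$, which is feasible, and let $W=\{j/(2t)+(-1)^j\varepsilon\}_{j=1}^{2t}$. For small $\varepsilon>0$, the set $W$ lies in the interiors of $t$ arcs of $Z$ and is blocked. Keep any $t-1$ or fewer arcs of $W$ and bisect the others. The result is a small movement of the set obtained by bisecting more than $t$ arcs of $Z$, so it is feasible by Lemma 3.4. One $\varepsilon$ serves for all of the finitely many choices. □

### A.6. Theorem 4.2

For $a_1,\ldots,a_4\in[0,1/3]$ with sum 1, put

$$\Psi(a)=g(a_1)-g(a_2)+g(a_3)-g(a_4).$$

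The function $g$ is strictly concave and satisfies $g(u)=g(1/3-u)$. If all $a_k$ lie in $(0,1/3)$, then $a_k+a_{k+1}>1/3$ for every cyclic index $k$. It follows that

$$g'(a_k)+g'(a_{k+1})<0.\tag{14}$$

We first show that the weights $v_j$ of an optimal arrangement with four sites $y_j$, listed in cyclic order, satisfy $\Psi=0$. The $4\times3$ matrix $U=(\sqrt{v_j}e^{iny_j})$, with $|n|\le1$, has $U^*U=I$, and $UU^*$ is real. Hence $I-UU^*=ee^\top$ for a real unit vector $e$ with $e_j^2=1-3v_j$. Moreover, $\sum_je_j\sqrt{v_j}h(y_j)=0$ for all $h\in H$. Taking $h$ to vanish at two adjacent sites shows that the $e_j$ alternate in sign. Taking $h=1$ then gives $\Psi=0$.

*Sufficiency.* Suppose that condition 1 holds and $W_p$ is not feasible. Theorem 3.5 gives a blocking set $Z$ with three or four arcs and no shared site. Each arc has length at most $1/3$ by eq.(5). Unless $|Z|=4$ and the marked arcs are an opposite pair, the unmarked arcs contain a closed interval of length at least $1/3$. That interval misses $W_p$, contrary to condition 1.

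We may therefore assume that the first and third arcs of $Z$ lie in the interiors of distinct arcs $i<j$ of $W_p$. The other two arcs of $Z$ are longer than $u$ and $v$, so $u,v<1/3$. Move the four points of $Z$ linearly to the endpoints of the arcs $i$ and $j$. At intermediate times, all four lengths lie in $(0,1/3)$, and the derivative of $\Psi$ is a positive combination of the quantities in eq.(14). Thus $\Psi(w_i,u,w_j,v)<0$, and condition 2 fails.

*Necessity.* Condition 1 follows from eq.(5). Suppose that it holds and that $\Psi(w_i,u,w_j,v)<0$ with $u,v<1/3$. Shrink the arcs $i$ and $j$ about their midpoints by a common factor, and denote the four resulting lengths by $a_1,\ldots,a_4$. Before the two arcs vanish, $\max(a_2,a_4)$ reaches $1/3$, say with $a_4=1/3$. At that time $a_2=(1/3-a_1)+(1/3-a_3)$, so the concavity and symmetry of $g$ give $\Psi\ge0$.

Hence $\Psi=0$ after some strictly positive amount of shrinking, with all four lengths in $(0,1/3]$. These lengths satisfy conditions 1 and 2, so they define a feasible set by the sufficiency part. Two of its arcs miss $W_p$, and therefore it blocks $W_p$. □

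### A.7. Lemma 4.3

Let a real $h\in H$ with $\|h\|=1$ maximize the left-hand side, and call the maximum $R$. The function $q=h^2$ is nonconstant. Let $y_j$ and $z_j$ be its alternating local maximum and minimum points. Every real $\phi\in H$ satisfies

$$\sum_j\big(\phi(y_j)^2-\phi(z_j)^2\big)\le\frac12\int_{-\pi}^{\pi}|(\phi^2)'|\,dx\le R\|\phi\|^2,$$

with equality at $\phi=h$. The first variation gives

$$R\operatorname{av}(h\phi)=\sum_j\big(h(y_j)\phi(y_j)-h(z_j)\phi(z_j)\big).\tag{15}$$

Rotate so that $q$ has a global maximum at 0, and write its even part as $\sum_{k=0}^t c_k\cos kx$. Since $h'(0)=0$, the function $\phi(x)=h'(x)\cot(x/2)$ belongs to $H$. The product $h\phi=\frac12q'\cot(x/2)$ equals $q''(0)$ at 0 and vanishes at every other critical point of $q$. Since $\operatorname{av}(\sin kx\cot(x/2))=1$ for $k\ge1$, eq.(15) becomes

$$R\sum_k kc_k=2\sum_k k^2c_k.\tag{16}$$

For $0\le k\le t$, the function $\sin^2(kx/2)/\sin^2(x/2)$ has mean $k$, both over a period and over the points $\{2\pi j/t\}_{j=0}^{t-1}$. Its value at 0 is $k^2$. Consequently,

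$$\sum_k kc_k=\operatorname{av}\left(\frac{q(0)-q(x)}{2\sin^2(x/2)}\right)>0,\qquad \sum_k k(t-k)c_k=\sum_{j=1}^{t-1}\frac{q(0)-q(2\pi j/t)}{2\sin^2(\pi j/t)}\ge0.$$

The odd part of $q$ cancels in both expressions. The second identity is of the same kind as M. Riesz's interpolation formula. Together with eq.(16), these inequalities give $R\le2t=4N$. □

### A.8. Theorem 4.4

Write $w_{(k)}=p_{(k)}/P$. Equation (10) means that $\kappa\ge(t+1)w_{(1)}+(t-1)w_{(2)}$, so in particular $\kappa>0$. Suppose that $W_p$ is not feasible for some order. Take a blocking set $Z$ and a placement of it without shared sites.

At most $t$ sites belong to marked arcs. Form a product of exactly $t$ factors $\sin\frac{x-y}{2}$ over these sites $y$, using each at least once. After scaling, this gives a real $h\in H$ with $\|h\|=1$.

The marked sites cut the circle into intervals. Let $b_l$ be the maximum of $h^2$ on the $l$-th interval. The Cauchy–Schwarz inequality and Lemma 4.3 give

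$$b_l\le t+1,\qquad \sum_l b_l\le2t.$$

The unmarked sites in one interval correspond to a run of unmarked arcs. If this run is nonempty, it lies in the interior of an arc $j(l)$ of $W_p$, so its total weight is less than $w_{j(l)}$. Different runs lie in different arcs, because marked arcs separate them on both sides. At least one run is nonempty, since $\ell(h^2)>0$. Summing over the nonempty runs and using eq.(4), we obtain

$$\kappa\le\ell(h^2)<\sum_l w_{j(l)}b_l\le2t\,w_{(2)}+(t+1)\big(w_{(1)}-w_{(2)}\big).$$

This contradicts eq.(10).

For the last assertion, suppose first that $\alpha<t+1$. Choose $w_1$ slightly larger than $1/(t+1)$ and all other weights sufficiently small. The proposed condition then holds, while eq.(5) fails.

Next take $M=2t$. For a fixed order, the feasible weight vectors form a closed subset of the open simplex, by compactness of the sample points. This subset has empty interior, because moving the points of a feasible $2t$-point set alternately forward and backward gives a set that it blocks. The union over the finitely many orders is therefore nowhere dense. Hence there are weights arbitrarily close to $1/(2t)$ with no optimal arrangement in any order. This forces $\alpha+\beta\ge2t$. □

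### A.9. Theorem 4.5

Equation (2) requires the total number of examples to be at least $\lambda$. Since $\lambda\ge M_0$, a total of at least $\lambda+2t$ involves at least $2t$ new examples, and Theorem 4.4 applies with $p_{(1)}=p_{(2)}=1$. This proves the first assertion and eq.(11).

If all earlier points coincide, then $\lambda=(t+1)M_0$. This total is attained by $M_0$ copies of a regular $(t+1)$-gon.

Finally, let $M_0=2t+1$, and consider the vector of power sums

$$S=\Big(\sum_{j=1}^{M_0}e^{ikx_j^0}\Big)_{k=1}^t\in\mathbf C^t.$$

At the regular polygon, $S=0$. The differential of $S$ there has real rank $2t$, since no nonzero element of $\mathcal T$ vanishes at $2t+1$ sites. Thus every neighborhood of this polygon is mapped onto a neighborhood of 0.

The power-sum vectors of at most $2t-1$ points form a null set in $\mathbf C^t$. Choose earlier examples close to the polygon with $S\ne0$ and with $-S$ outside this null set. Then $M_0<\lambda<M_0+1$, and eq.(2) requires at least $2t$ new examples. Therefore $M^*\ge M_0+2t=\lceil\lambda\rceil+4N-1$. □
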